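# Linear iteration bounds for the primal algorithm in fixed dimension: regular separable convex objectives and matrix apportionment

Claude

*Autonomous unpublished manuscript*

**Abstract**

The primal algorithm of Gaffke and Pukelsheim (2007) minimizes a separable convex function by adding improving vectors with entries $0,\pm1$, which an unspecified oracle supplies. We ask how long the worst oracle can keep it running. Suppose the summands satisfy a doubling condition, as do all convex polynomials of bounded degree. We show that the number of iterations is then at most a constant times the distance between the first and the last point. The constant, which is not explicit, depends only on the number of variables and on the doubling constant. For biproportional rounding with a fixed table size and a fixed pervious rounding law, every run has $O(h)$ iterations for given weights, and $O(h\log h)$ iterations uniformly in the weights, where $h$ is the house size. Examples show that neither separability nor convexity can be dropped.

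**Short title:** Iteration bounds for the primal algorithm.

**Key words.** Sign vector – Cycle cancelling – Biproportional rounding – Doubling condition – Congestion game

## 1 Introduction

Let $E$ be a set of $n$ elements, and for $e\in E$ let $f_e$ be a function on $\{0,\dots,\mu_e\}$ whose increments $\Delta f_e(i)=f_e(i)-f_e(i-1)$ are nondecreasing. Gaffke and Pukelsheim (2007) study the problem

$$\text{minimize } F(x)=\sum_{e\in E}f_e(x_e)\quad\text{subject to } x\in\mathbb Z^E,\ \ 0\le x\le\mu,\ \ Ax=b, \tag{1.1}$$

with $A$ totally unimodular. In each iteration their primal algorithm asks an *Oracle X* for a vector in the nullspace of $A$, with entries $0,\pm1$, whose addition lowers $F$. Accordingly, a *run* is any sequence $x(0),\dots,x(T)$ of feasible points with

$$\|x(t+1)-x(t)\|\le1,\qquad F(x(t+1))<F(x(t)).$$

All norms and distances refer to the maximum norm.

Their main instance is biproportional rounding. Here $E$ is a set of cells of a $k\times\ell$ table, the equations prescribe row and column sums with total $h$, and

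$$\Delta f_e(i)=\log\frac{s(i)}{w_e}. \tag{1.2}$$

The weights $w_e$ are positive, and the signposts satisfy $0<s(1)<s(2)<\cdots$ and $i-1\le s(i)\le i$.

Gaffke and Pukelsheim deduce termination from the finiteness of the feasible region, and point to its size as the reason why the algorithm is not polynomial. For a full table this size can be of order $h^{(k-1)(\ell-1)}$. Can a bad oracle exploit so much room, for instance by spiralling towards the optimum?

It cannot. For objective (1.2) we prove

$$T\ \le\ C\,h\,\min\Big\{1+\log\frac{\max_e w_e}{\min_e w_e},\ 1+\log h\Big\},$$

where $C$ depends only on $n$ and $s(1)$ (Theorem 7.2). For summands that are $K$-regular in the sense of Section 2, such as arbitrarily weighted squares, we prove

$$T\le C(n,K)\,\|x(T)-x(0)\|$$

(Theorem 6.1). Since $T\ge\|x(T)-x(0)\|$, all runs between two given points then have the same length up to a constant factor.

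The bounds we know for general problems of this kind prescribe the augmenting step, see Karzanov and McCormick (1997), Hemmecke, Onn and Weismantel (2011), and De Loera, Hemmecke and Lee (2015). Arbitrary improving steps have been studied in congestion games. For singleton and matroid games, Ieong et al. (2005) and Ackermann, Röglin and Vöcking (2008) give bounds that are quadratic in the number of players and independent of the costs. This covers single seat transfers in vector apportionment, but not cycles in a table. For general steps we know of no earlier bound independent of the coefficients that improves on the order of the number of feasible points. A continuous relative is the absolute convergence of relaxed projections, due to Güntürk and Thao (2019). There the constant depends on the geometry of the subspaces and on the relaxation parameters.

Three borrowed ideas enter the proof.

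- Slopes are replaced by small integer vectors, in the spirit of Frank and Tardos (1987).
- The summation in Lemma 5.1 adapts the length estimate for self-contracted curves, see Manselli and Pucci (1991) and Daniilidis et al. (2015).
- Polyhedral barriers for inexact descent come from the theory of mass-action systems, see Craciun (2015). Letting the permitted error depend on the active affine piece is a device we recall from a 2026 OpenAI preprint on persistence of such systems.

No result of these works is needed.

Section 2 introduces a class of walks that is closed under the reductions we use. Section 3 states two properties of these walks, which Sections 4 and 5 establish by a joint induction. Sections 6 and 7 apply them to regular objectives and to matrix apportionment. Section 8 gives examples that delimit the results.

## 2 Regular functions and admissible walks

Intervals in the domain of a convex function $f$ will have integer endpoints. For $I=[a,b]$ write $|I|=b-a$, and define the *oscillation*

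$$\omega(I)=\Delta f(b)-\Delta f(a+1),$$

with $\omega(I)=0$ if $|I|=0$. It is the sum of the second differences of $f$ over the interior points of $I$. For an integer $K\ge2$ we call $f$ *$K$-regular* on an interval $I_0$ if

$$\omega(I)\le K\,\omega(J)\qquad\text{whenever } J\subseteq I\subseteq I_0 \text{ and } |J|\ge\max\{K,|I|/3\}. \tag{2.1}$$

Regularity is preserved by translations, sums, positive multiples, and the addition of linear functions.

Convex polynomials of degree at most $g$ are $K(g)$-regular. Indeed, the interior of $J$ contains $j=\lfloor(|J|-1)/g\rfloor$ disjoint progressions of $g$ points with difference $j$. Lagrange interpolation on one of them bounds the second differences on $I$ by a constant times $\omega(J)/j$.

We consider walks $x(0),\dots,x(T)$ in $\mathbb Z^{q+m}$ with $q$ *curved* and $m$ *linear* coordinates. The objective $F$ is the sum of convex functions $f_e$ of the curved coordinates and of a linear function, with slope vector $p$, of the linear coordinates. Some steps are *marked*. For a walk, or any segment of it, we use the following notation:

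- $d$ is the *displacement*, last point minus first point;
- $D$ is the largest distance from the first point;
- $B$ is the number of marked steps.

The *range* of a coordinate is the interval of its values. The oscillation of a curved coordinate is that of its range.

**Definition 2.1** *A walk is admissible of type $(q,m)$, with constant $K$ and tolerance $\tau>0$, if the following hold.*

(A1) *Curved coordinates are nonnegative and change by at most $1$ per step. Linear coordinates change by at most $K$ per step.*

(A2) *Each $f_e$ is $K$-regular on every interval $[a,b]$ of its domain with $b\le16a$.*

(A3) *An unmarked step increases $F$ by at most $\tau$.*

(A4) *On every segment, the range $[a,b]$ of each curved coordinate satisfies $b\le4a+K(B+1)$.*

Segments of admissible walks are admissible. Condition (A4) and the restriction $b\le16a$ serve only to accommodate the singularity of (1.2) at zero.

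**Asymptotic conventions.** We shall argue with sequences of walks, indexed by a suppressed $\nu\in\mathbb N$, with $q,m,K$ fixed. Everything else may depend on $\nu$ unless it is called *fixed*. Subspaces and the vectors used to define them are always fixed.

Limits are taken along a nonprincipal ultrafilter, and assertions are meant for all $\nu$ in a member of it. Thus every bounded sequence converges, and two positive sequences satisfy exactly one of $\alpha=o(\beta)$, $\alpha\asymp\beta$, $\alpha\gg\beta$.

We often use the *diagonal principle*. Let $P_1,P_2,\dots$ be increasingly strong properties. If for every fixed $j$ there is an object with property $P_j$, then there is an object with property $P_j$ for some $j=j(\nu)\to\infty$. To see this, take the largest possible $j\le\nu$.

**Lemma 2.2** *Let $f$ satisfy* (A2)*, and let $J\subseteq I=[a,b]$ with $b\le16a$ and $|I|\to\infty$. If $|J|\asymp|I|$, then $\omega(J)\asymp\omega(I)$. If $|J|=o(|I|)$, then $\omega(J)=o(\omega(I))$.*

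**Proof.** The first claim follows from boundedly many applications of (2.1). For the second, choose nested intervals $J\subseteq J_1\subseteq J_2\subseteq\cdots\subseteq I$ with $|J_1|=\max\{|J|,K\}$ and $|J_{i+1}|=3|J_i|$. Their number tends to infinity. Each $J_{i+1}$ contains an interval of length $|J_i|$ that does not overlap $J_i$. Hence $\omega(J_i)\le(1-1/K)\,\omega(J_{i+1})$. □

By (A4), the range $[a,b]$ of a curved coordinate satisfies

$$b\le5a\qquad\text{whenever } B+1=o(b). \tag{2.2}$$

In that case Lemma 2.2 applies to all long intervals of the domain within $[a/2,3b/2]$.

Three operations turn admissible walks into admissible walks with the same marks.

*Freezing.* Replace a curved $f_e$ by a linear function. The tolerance grows by the largest difference between the new slope and the slopes of $f_e$ on the range.

*Splitting.* Suppose a curved coordinate has a range $[a,b]$ of bounded length. Replace it by the indicators of $x_e\ge i$, for $a<i\le b$, regarded as linear coordinates with slopes $\Delta f_e(i)$. The tolerance is unchanged.

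*Factoring.* Let $U$ be a rational subspace of the linear coordinates on which $p=O(\sigma)$. Extend a basis of $U\cap\mathbb Z^m$ to a basis of $\mathbb Z^m$, and delete the coordinates that belong to $U$. The tolerance grows by $O(\sigma)$, and $K$ by a fixed factor. The new displacement of any segment has norm $\asymp\operatorname{dist}(d,U)$.

## 3 Limit directions

Let $R_e$ be the range of a curved coordinate on the whole walk. For $u\in R_e$ let $\rho_e(u)$ be the least integer $r\ge1$ such that

$$r\ge u/2,\quad\text{or}\quad R_e\subseteq[u-r,u+r],\quad\text{or}\quad \omega_e\big(R_e\cap[u-r,u+r]\big)\ge\tau. \tag{3.1}$$

The *radius* at a point $x$ of the walk is $\rho=\max_e\rho_e(x_e)$, with $\rho=1$ if $q=0$. It is a 1-Lipschitz function of $x$. Roughly, curvature dominates the tolerance at distances much larger than $\rho$.

Consider two statements about all sequences of admissible walks of type $(q,m)$.

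**Dir$(q,m)$.** *Suppose that $d\ne0$, that $B=o(\|d\|)$, and that $\xi=\lim d/\|d\|$ vanishes on the curved coordinates. Let $W$ be the smallest rational subspace containing $\xi$, and let $\theta=\max\{|p'v|:v\in W,\ \|v\|\le1\}$. If $\theta\gg\tau$, then $\lim p'\xi/\theta<0$.*

**Var$(q,m)$.** *Suppose that $|p'v|\gg\tau$ for every fixed nonzero $v\in\mathbb Z^m$. Then there is a fixed $C$ such that every partition of the walk into consecutive segments satisfies*

$$\sum_jD_j\ \le\ C\Big(B+\|d\|+\sum_j\rho_j\Big), \tag{3.2}$$

*where $\rho_j$ is the radius at the first point of segment $j$.*

We shall prove both for all $q$ and $m$. The induction starts with linear objectives.

**Lemma 3.1** Dir$(0,m)$ *holds for all $m$.*

**Proof.** The set $Z$ of unmarked step vectors may be taken to be fixed. The vector $\xi$ lies in $W\cap\operatorname{cone}Z$, a rational polyhedral cone. So $\xi$ is a positive combination of finitely many rational vectors $v$ of this cone, each with $p'v\le O(\tau)$.

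The functional $\lim p/\theta$ on $W$ is nonzero, and it is nonpositive at each of these $v$. If it vanished at $\xi$, it would vanish at all of them. They would then span a proper rational subspace of $W$ containing $\xi$, which is impossible. □

We shall mostly use Dir in the following form.

**Lemma 3.2** *Assume* Dir$(q,m)$ *for all $m$, and consider admissible walks with $q$ curved coordinates. Let $\theta\gg\tau$, and let $U$ be a rational subspace of the linear coordinates on which $p=O(\theta)$. Let $\bar p$ be a fixed vector with $\bar p'v=\lim p'v/\theta$ for $v\in U$, and let $U_0$ be spanned by the integer vectors of $U$ orthogonal to $\bar p$. If*

$$\operatorname{dist}(d,U_0)>0\quad\text{and}\quad B+\operatorname{dist}(d,U)=o(\operatorname{dist}(d,U_0)),$$

*then $\lim\bar p'd/\operatorname{dist}(d,U_0)<0$.*

**Proof.** Factor out $U_0$. The tolerance remains $o(\theta)$, and the limit direction lies in $U/U_0$. On this space the new slopes, divided by $\theta$, converge to the functional induced by $\bar p$. That functional vanishes at no nonzero rational point. Hence the scale occurring in Dir is $\asymp\theta$, and Dir gives the assertion. □

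## 4 A piecewise linear potential

The objective itself is of no use as a potential, since the tolerance may be spent on arbitrarily many steps. We replace its curved part by a maximum of finitely many raised tangent planes.

Consider a sequence of admissible walks, and let $r$ be the greatest length of the range of a curved coordinate. Let $\theta\gg\tau$. Let $Q$ be the set of curved coordinates whose range has length $\asymp r$ and whose oscillation is $O(\theta)$.

Let $y$ be the slope vector at $x(0)$. It consists of $p$ and of a one-sided increment of each $f_e$ at $x_e(0)$. Define

$$\begin{aligned}U&=\operatorname{span}\{v\text{ integer, supported on } Q\text{ and the linear coordinates}:\ y'v=O(\theta)\},\\ U_0&=\operatorname{span}\{v\text{ integer, supported on the linear coordinates}:\ p'v=o(\theta)\}.\end{aligned}$$

Let $\bar y$ be a fixed vector with $\bar y'v=\lim y'v/\theta$ for $v\in U$.

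**Lemma 4.1** *Assume* Dir *and* Var *for fewer than $q$ curved coordinates. Suppose that the walks have type $(q,m)$, that $r\to\infty$ and $B=o(r)$, and that some coordinate in $Q$ has oscillation $\asymp\theta$. Then there are fixed $\delta,C>0$ with*

$$\bar y'd+\delta r+\delta\operatorname{dist}(d,U_0)\ \le\ C\big(B+\operatorname{dist}(d,U)\big). \tag{4.1}$$

**Proof.** Let $Q_1\subseteq Q$ consist of the coordinates with oscillation $\asymp\theta$. Rescale them to $(x_e-x_e(0))/r$. Their ranges converge to the sides of a compact box $X\ni0$ with nonempty interior. Let $u(t)$ be the point of $X$ nearest to the rescaled position at time $t$, coordinate by coordinate. The two differ by $o(1)$, uniformly in $t$.

By (2.2) and Lemma 2.2, the rescaled functions $(\Delta f_e-y_e)/\theta$, for $e\in Q_1$, converge uniformly to continuous, strictly increasing functions $g_e$ with $g_e(0)=0$. For $e\in Q\setminus Q_1$ they converge uniformly to zero. Thus

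$$H(u)=\sum_{e\in Q_1}\int_0^{u_e}g_e$$

is strictly convex on $X$. For $a\in X$ let $g(a)$ be its gradient, padded with zeros to a vector of $\mathbb R^{q+m}$. Let $U(a)$ be spanned by the integer vectors of $U$ orthogonal to $\bar y+g(a)$.

**1.** For each $a\in X$ there is a fixed $N=N_a$ such that every segment on which $\|u(t)-a\|\le1/N$ satisfies

$$(\bar y+g(a))'d+\frac1N\operatorname{dist}(d,U(a))\ \le\ N\big(B+\operatorname{dist}(d,U)\big), \tag{4.2}$$

where $d$ and $B$ refer to the segment.

Otherwise the diagonal principle yields segments that stay within $o(1)$ of $a$ and violate (4.2) with $N\to\infty$. The left-hand side is $O(\operatorname{dist}(d,U(a)))$. Hence this distance is positive, and

$$B+\operatorname{dist}(d,U)=o\big(\operatorname{dist}(d,U(a))\big),\qquad \lim\frac{(\bar y+g(a))'d}{\operatorname{dist}(d,U(a))}\ge0 .$$

Freeze the coordinates of $Q$ at the slopes $y+\theta g(a)$. The tolerance is then $o(\theta)$, and fewer than $q$ curved coordinates remain. This contradicts Lemma 3.2.

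**2.** For $a\in X$ and $\beta_a>0$ put

$$H_a(u)=H(a)+g(a)'(u-a)+\beta_a,\qquad X_a=\{u\in X:H(u)<H_a(u)\}.$$

By strict convexity we can choose $\beta_a$ so small that the relatively open set $X_a\ni a$

- lies within $1/(2N_a)$ of $a$,
- has diameter less than half the shortest side of $X$, and
- does not contain $0$ unless $a=0$.

Finitely many of these sets cover $X$, and $X_0$ is among them. Let $\Psi$ be the maximum of the corresponding functions $H_a$. For some fixed $\gamma>0$,

$$\Psi\ge H+\gamma\quad\text{and}\quad\Psi\ge\beta_0=\Psi(0)\qquad\text{on }X. \tag{4.3}$$

We cut the walk backwards, starting at time $T$. Given a cutting time $t>0$, choose a member $a$ of the cover with $\Psi(u(t))=H_a(u(t))$. Then $u(t)\in X_a$. The preceding cutting time is the last $s<t$ with $u(s)\notin X_a$, or $0$ if there is none.

This produces times $0=t_0<\dots<t_M=T$ and labels $a_1,\dots,a_M$. The bound on the diameters gives $M\ge2$. Since one step changes $u$ by $o(1)$, segment $j$ satisfies (4.2) with $a=a_j$. For $j\ge2$ we have

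$$H_{a_j}(u(t_{j-1}))\le H(u(t_{j-1}))\le\Psi(u(t_{j-1}))-\gamma .$$

Therefore, uniformly in $j$,

$$g(a_j)'d_j\ \ge\ r\big(\Psi(u(t_j))-\Psi(u(t_{j-1}))+\gamma-o(1)\big).$$

The same holds for $j=1$ without the term $\gamma$. Let $N$ be the largest $N_a$ in the cover. Summing (4.2), and using (4.3) and $M-1\ge M/2$, we obtain

$$\bar y'd+\frac\gamma3Mr+\frac1N\sum_j\operatorname{dist}(d_j,U(a_j))\ \le\ N\Big(B+\sum_j\operatorname{dist}(d_j,U)\Big). \tag{4.4}$$

**3.** To bound the last sum, freeze the coordinates of $Q$ at the slopes $y$ and factor out $U$. The new walk has fewer than $q$ curved coordinates, and we may give it a tolerance $\asymp\theta$. By the definition of $U$, it satisfies the hypothesis of Var.

Each remaining curved coordinate either has a range of length $o(r)$, or has a range of length $\asymp r$ and oscillation $\gg\theta$. In the second case, by Lemma 2.2, every subinterval of length $\asymp r$ has oscillation $\gg\theta$. So the radius is $o(r)$ everywhere, and (3.2) gives

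$$\sum_j\operatorname{dist}(d_j,U)=O\big(B+\operatorname{dist}(d,U)\big)+o(Mr). \tag{4.5}$$

Finally, $U(a)$ meets the space of the linear coordinates exactly in $U_0$, and the curved part of $d_j$ has norm at most $r$. Hence

$$\operatorname{dist}(d,U_0)\le\sum_j\operatorname{dist}(d_j,U_0)=O\Big(Mr+\sum_j\operatorname{dist}(d_j,U(a_j))\Big).$$

Together with (4.4) and (4.5), this proves (4.1). □

## 5 The induction

**Lemma 5.1** *Assume* Dir *and* Var *for fewer than $q$ curved coordinates, and assume* Dir$(q,m)$*. Then* Var$(q,m)$ *holds.*

**Proof.** **1.** Consider a sequence of segments with $B+\rho=o(D)$. Here $\rho$ is the radius at the first point, and we let $y$ be the slope vector there. Put $\xi=\lim d/D$. We claim that

$$y'\xi<0 . \tag{5.1}$$

Suppose first that all curved ranges on the segment have length $o(D)$. Cut the segment at a point where the distance $D$ is attained. Then $\xi=\xi_1+\xi_2$ with $\xi_1\neq0$. By the hypothesis of Var, we may apply Dir$(q,m)$ to each part with $\xi_i\ne0$, and get $p'\xi_i<0$. This gives (5.1).

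Otherwise let $Q\ne\emptyset$ be the set of curved coordinates whose range on the segment has length $\asymp D$, and let $\theta$ be their largest oscillation. For $e\in Q$, inequality (2.2) and $\rho=o(D)$ rule out the first two alternatives in (3.1) at $r=\rho_e$. So an interval of length $o(D)$ around the initial position has oscillation at least $\tau$. By Lemma 2.2, $\theta\gg\tau$.

Define $U$ as in Section 4. If $\xi\in U$, then $\operatorname{dist}(d,U)=o(D)$, and (4.1) gives $\bar y'\xi<0$, hence (5.1). If $\xi\notin U$, freeze $Q$ at the slopes $y$, which makes the tolerance $O(\theta)$. The smallest rational subspace containing $\xi$ has an integer vector $v$ with $|y'v|\gg\theta$. So Dir for fewer curved coordinates gives (5.1).

**2.** There is a fixed $N$ with the following property. For each time $s$ there is an integer vector $c=c(s)$, with $\|c\|\le N$, such that all segments starting at $s$ satisfy

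$$D+c'd\ \le\ N(B+\rho). \tag{5.2}$$

Otherwise choose times $s$ at which this fails with $N\to\infty$. Let $\Xi$ be the set of limits $\xi$ arising in part 1 from segments that start at these times. By the diagonal principle $\Xi$ is closed, hence compact.

All its members satisfy (5.1) with the same sequence $y$. Therefore no finite convex combination of them is zero, and some fixed integer vector $c$ has $c'\xi\le-2$ on $\Xi$. For this $c$ there are segments starting at $s$ that violate (5.2) with $N\to\infty$. They satisfy $B+\rho=o(D)$ and produce a member of $\Xi$ with $c'\xi\ge-1$, a contradiction.

**3.** Given a partition, group its segments by the vector $c(s)$ of their starting time. There are at most $(2N+1)^{q+m}$ groups. Let $s_1<\dots<s_i$ be the starting times in one group, and put $s_{i+1}=T$.

Apply (5.2) between consecutive ones of these times, and sum. The terms $c'd$ telescope. Hence the values $D_j$ in the group sum to

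$$O\Big(\|x(T)-x(s_1)\|+B+\sum_j\rho_j\Big).$$

Moreover, (5.2) for the whole walk gives $\|x(T)-x(s_1)\|\le2D=O(\|d\|+B+\rho_1)$. None of the constants depends on the partition. This proves (3.2). □

**Lemma 5.2** *Let $q\ge1$. Assume* Dir *and* Var *for fewer than $q$ curved coordinates, and assume* Var$(q,\tilde m)$ *for all $\tilde m<m$. Then* Dir$(q,m)$ *holds.*

**Proof.** Let $\xi$, $W$ and $\theta$ be as in Dir. Let $U_1$ and $U_0$ be spanned by the vectors $v\in\mathbb Z^m$ with $p'v=O(\theta)$ and $p'v=o(\theta)$, respectively. Then $W\subseteq U_1$ and $\xi\notin U_0$. Choose a fixed $\bar p$, supported on the linear coordinates, that represents $\lim p/\theta$ on $U_1$. We must show that $\bar p'\xi<0$.

**1.** Factor out $U_1$, and give the new walk a tolerance $\asymp\theta$. It has fewer linear coordinates and satisfies the hypothesis of Var. Let $C_0$ be its constant in (3.2). In this proof $D_j$ and $\rho_j$ refer to the factored walk, whereas displacements refer to the original walk.

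Choose $\eta>0$ with $\eta\to0$ and $B/\eta=o(\|d\|)$. Cut the walk into *blocks*, ending block $j$ as soon as

$$D_j\ge2C_0\rho_j\quad\text{or}\quad B_j\ge\eta\rho_j .$$

An unfinished remainder is joined to the last finished block. If no block is finished, the whole walk is one block. Since the radius is Lipschitz, all blocks satisfy

$$D_j=O(\rho_j),\qquad B_j\le1+o(\rho_j). \tag{5.3}$$

If some block is finished, then $\sum\rho_j\le\sum D_j/(2C_0)+B/\eta$. The factored walk has displacement $o(\|d\|)$, so (3.2) yields $\sum D_j=o(\|d\|)$. Whether or not a block is finished, we conclude that

$$\sum_j\big(B_j+\operatorname{dist}(d_j,U_1)\big)=o(\|d\|). \tag{5.4}$$

**2.** We claim that there is a fixed $N$ such that every block satisfies

$$\bar p'd_j+\frac1N\operatorname{dist}(d_j,U_0)\ \le\ N\big(B_j+\operatorname{dist}(d_j,U_1)\big). \tag{5.5}$$

Summing (5.5) and using (5.4) then gives $\bar p'\xi\le-\operatorname{dist}(\xi,U_0)/N<0$, as required.

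If the claim fails, the diagonal principle selects blocks with $\operatorname{dist}(d_j,U_0)>0$ and

$$B_j+\operatorname{dist}(d_j,U_1)=o(\operatorname{dist}(d_j,U_0)),\qquad\lim\frac{\bar p'd_j}{\operatorname{dist}(d_j,U_0)}\ge0. \tag{5.6}$$

We regard them as segments of the original walk, whose tolerance is $o(\theta)$.

Suppose some curved coordinate has, on the selected block, a range of bounded length or an oscillation $o(\theta)$. Split or freeze it. Then (5.6) contradicts Lemma 3.2.

So neither occurs. Then $\rho_j\to\infty$ and $B_j=o(\rho_j)$ by (5.3). Let $e$ be a coordinate attaining $\rho_j$, let $u$ be its initial position, and let $I$ be its range on the block.

All three alternatives in (3.1) fail for $r=\rho_j-1$. Hence there is an interval $J\ni u$ within $[u/2,3u/2]$ with $|J|\asymp\rho_j$ and $\omega_e(J)=O(\theta)$. Since $u\ge2(\rho_j-1)$, inequality (2.2) holds for $I$. Thus Lemma 2.2 applies to $I\cup J$, which has length $\asymp\rho_j$.

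It shows that $\omega_e(I)=O(\theta)$, and that $|I|=o(\rho_j)$ would imply $\omega_e(I)=o(\theta)$. The latter was excluded. Therefore $|I|\asymp\rho_j$ and $\omega_e(I)\asymp\theta$.

Now Lemma 4.1 applies to the block, with $r\asymp\rho_j$. Its space $U$ contains $U_1$, and $\bar y$ agrees with $\bar p$ on $U_1$. So (4.1) gives

$$\bar p'd_j+\delta\operatorname{dist}(d_j,U_0)\le O\big(B_j+\operatorname{dist}(d_j,U_1)\big),$$

contrary to (5.6). □

**Theorem 5.3** *For all $n$ and $K$ there is a constant $C$ with the following property. If a walk of type $(n,0)$ is admissible with constant $K$, and its unmarked steps strictly decrease $F$, then*

$$T\le C\,(B+\|d\|).$$

**Proof.** By Lemmas 3.1, 5.1 and 5.2, and lexicographic induction on $(q,m)$, the statements Dir and Var hold for all types. In particular, the inductive assumption of Lemma 4.1 is always met.

If the theorem were false, there would be walks with $T>\nu(B+\|d\|)$. Add a linear coordinate that increases by one in every step. Let its slope $p>0$ be the smallest decrease of $F$ in an unmarked step. No unmarked step increases the new objective, so we may take $\tau=p/\nu$.

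The limit direction $\xi$ is the new unit vector, and $\theta=p\gg\tau$. But $p'\xi/\theta=1$, contrary to Dir$(n,1)$. □

## 6 The primal algorithm

**Theorem 6.1** *Suppose that each $f_e$ in* (1.1) *is $K$-regular on $[0,\mu_e]$. Then every run satisfies*

$$\|x(T)-x(0)\|\ \le\ T\ \le\ C(n,K)\,\|x(T)-x(0)\|.$$

*In particular, with any Oracle X the primal algorithm makes at most $C(n,K)\max_e\mu_e$ improving steps.*

**Proof.** Translate all coordinates by $\max_e\mu_e$, and mark no step. Every range $[a,b]$ then has $b\le2a$, so (A4) holds. Apply Theorem 5.3. □

The matrix $A$ played no role. This allows another application.

**Corollary 6.2** *Consider an unweighted congestion game with $n$ resources, $h$ players and arbitrary strategy sets. Let the delays be polynomials of degree at most $g$ that are nondecreasing on $\{1,\dots,h\}$. Then every sequence of strictly improving moves of single players has length at most $C(n,g)\,h$.*

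**Proof.** A move changes each load by at most one. It strictly lowers the potential of Rosenthal (1973), which is a sum of functions of the loads whose increments are the delays. These functions are convex polynomials of degree at most $g+1$. Apply Theorem 6.1 with $A=0$. □

## 7 Matrix apportionment problems

The functions (1.2) are not uniformly regular near zero. They do satisfy (A2) with $K=96$, whatever the weights and signposts. This follows from

$$\frac{b-a-2}{b}\ \le\ \omega([a,b])\ \le\ \log\frac ba\ \le\ \frac{b-a}{a}\qquad(1\le a<b). \tag{7.1}$$

To obtain (A4), we show that a large seat number cannot change by a large factor through steps that hardly affect $F$.

**Lemma 7.1** *For every $n$ there is an $\varepsilon>0$ with the following property. Let $F$ be a sum of $n$ functions of one variable each, every one linear or of the form* (1.2)*. Take any walk with steps in $\{0,\pm1\}^n$, and mark the steps that change $F$ by more than $\varepsilon$ in absolute value. Then on every segment the range $[a,b]$ of each coordinate of the form* (1.2) *satisfies*

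$$b\le4a+(B+1)/\varepsilon .$$

**Proof.** We use induction on the number $q$ of coordinates of the form (1.2), which we regard as curved. The case $q=0$ is void. Let $\varepsilon_0\le1/96$ serve for $q-1$.

If no value serves for $q$, there are segments and values $\varepsilon\to0$ for which a coordinate $e$ violates the inequality. Then $b\to\infty$, $B=o(b)$ and $a<b/4$. Pass to a subsegment on which the range of $e$ is exactly $[\lceil(1-\varepsilon_0/4)b\rceil,\,b]$. By (7.1), its oscillation is $\asymp1$ and at most $\varepsilon_0/2$.

If we freeze $e$ at one of its slopes, the unmarked steps change the objective by at most $\varepsilon_0$ in absolute value. So the induction hypothesis gives (A4), with $K=\lceil1/\varepsilon_0\rceil$, for the other curved coordinates. For $e$ itself (A4) is trivial.

Return to the original objective, and follow the subsegment by its reversal. This walk is admissible with tolerance $\varepsilon\to0$. It has $d=0$ and $B=o(b)$.

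Freeze all curved coordinates of oscillation $o(1)$. The coordinate $e$ remains curved, so the greatest length $r$ of a curved range satisfies $r\to\infty$ and $B=o(r)$. By (2.2) and (7.1), a curved coordinate with a range of length $\asymp r$ has oscillation at most $\log5$, hence $\asymp1$. Lemma 4.1 with $\theta=1$ now gives $\delta r\le CB$, a contradiction. □

**Theorem 7.2** *Consider a matrix apportionment problem with $n$ cells, house size $h$, and objective* (1.2)*. Put $\kappa=\max_ew_e/\min_ew_e$. Every run of the primal algorithm satisfies*

$$T\ \le\ C\,h\,\min\{1+\log\kappa,\ 1+\log h\},$$

*where $C$ depends only on $n$ and $s(1)$.*

**Proof.** Mark the steps that lower $F$ by more than the $\varepsilon$ of Lemma 7.1. The run is then admissible with a constant depending only on $n$. Theorem 5.3 gives

$$T\le C(B+h),\qquad B\le\frac{F(x(0))-F(x(T))}{\varepsilon}.$$

On the feasible region,

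$$F(x)=h\log h-\sum_e\sum_{i=1}^{x_e}\log\frac h{s(i)}-\sum_ex_e\log w_e .$$

Each inner sum lies between $0$ and $2h+\log(1/s(1))$, because $s(i)\ge i-1$ and $h^h/h!\le e^h$. The last sum varies by at most $h\log\kappa$. This proves the bound with $1+\log\kappa$.

For the other bound we change the weights. Put $\Lambda=1+\log h+\log(1/s(1))$ and $p_e=-\log w_e$. A step $z$ of the run changes $F$ by $\sigma+p'z<0$, where the contribution $\sigma$ of the signposts satisfies $|\sigma|<n\Lambda$. Consider the inequalities

$$\tilde p'z\le\max\{p'z,\,-n\Lambda\}\qquad\text{for all steps }z\text{ of the run}.$$

They are solved by $\tilde p=p$. Their coefficients are $0,\pm1$, and their right-hand sides are at most $n\Lambda$ in absolute value. By Cramer's rule they have a solution with $\|\tilde p\|\le n\cdot n!\,\Lambda$.

Every step remains strictly improving for the weights $\exp(-\tilde p_e)$. The first bound, applied to these weights, completes the proof. □

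## 8 Limits of the bounds

In the first two examples $A=0$ and the feasible region is $\{0,\dots,h\}^3$, with $h\ge2$.

**Example 8.1** *Separability is needed.* The function

$$F(x)=\frac{(x_1+4hx_2)^2}{4h}-x_1-7hx_3$$

is a convex quadratic. Raising $x_1$ lowers it when $x_2=0$, and lowering $x_1$ lowers it when $x_2=1$. Switching $x_2$ between $0$ and $1$ while raising $x_3$ also lowers it. Thus $x_1$ can cross its whole range $h+1$ times, and the run has more than $h^2$ steps. □

**Example 8.2** *Convexity is needed.* Let $F(x)=x_1^2-x_2^2-4hx_3$. The step $(1,1,0)$ is improving when $x_2=x_1+1$, and the step $(-1,-1,0)$ is improving when $x_2=x_1-1$. At the ends of these two diagonals, the steps $(1,-1,1)$ and $(-1,1,1)$ lead from one to the other and are improving as well. Again there is a run with more than $h^2$ steps. □

**Example 8.3** *The constant must grow quickly.* Take a full $k\times k$ table with all marginals equal to one and generic weights. Any two permutation matrices differ by a vector with entries $0,\pm1$. So an oracle may visit all $k!$ of them in order of decreasing $F$, although $h=k$. □

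The last example confirms that the primal algorithm with an arbitrary oracle is not polynomial in the table size. Our constants come from compactness, and we have no explicit upper bound for them. We also do not know whether Theorem 6.1 holds for all convex summands, with a constant depending on $n$ alone. That would remove the logarithmic factor from Theorem 7.2.
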